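# A Sharp Condition for the Almost Sure Consistency of Greedy Sequential Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two regression trees that grow as the training sample accrues and choose every split by least squares. A schedule $k(n)$, nondecreasing to infinity, sets the number of observations behind each split. The first tree is that of Gordon and Olshen with its forced splits deleted. For it we assume continuous marginals, a bounded response, and $c_0\log n\le k(n)=o(n)$. The second uses fresh observations at each node and places no constraint on its splits. For it we assume only that the response has finite variance. Both yield almost surely consistent estimators if $\sum_n \log k(n)/(nk(n))$ diverges. In three or more dimensions this condition is also necessary, even for a uniform design and a binary response. Thus $k(n)\asymp\log n\,(\log\log n)^a$, $a>0$, succeeds for all these distributions exactly when $a\le2$.

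*Key words and phrases:* Recursive partitioning, greedy splitting, almost sure convergence, martingales.

## 1. Introduction and Summary

This paper asks when a tree whose splits are all chosen by least squares converges to the regression function. The observations arrive one at a time, and a split is never undone.

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed (iid) in $\mathbb R^d\times\mathbb R$, and let $h(x)=E\{Y\mid X=x\}$. The first $n$ observations generate a $\sigma$-field $\mathcal S_n$. They determine a partition $Q^{(n)}$ of $\mathbb R^d$ into boxes and an estimator $\hat h_n$ that is constant on each box. Gordon and Olshen [9] considered two kinds of consistency:

$$\hat h_n(X)\to h(X)\quad\text{almost surely},\tag{1.1}$$

$$E\{|\hat h_n(X)-h(X)|^p\mid\mathcal S_n\}\to0\quad\text{almost surely}.\tag{1.2}$$

Their theorems assume that the partitions are nested and that the box containing $X$ shrinks to a point. Olshen [14] showed that nesting cannot simply be dropped. To make the boxes shrink, the algorithm in Section 5 of [9] overrules least squares: an axis left unused for $4d$ generations has to be split.

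Such devices address a real difficulty, since $h$ can vary on a box in which no single split reduces the risk. General consistency theorems therefore assume shrinking boxes [4, Chap. 12; 13]. Results for least squares splitting itself assume that $h$ is additive [11, 15], or that some split always removes a fixed share of its variance [5, 17]. Examples of failure appear in [2; 7, Chap. 20], and the consistent greedy rule in that chapter optimizes over whole rectangles. The closest sequential result we know is that of Denil, Matheson and de Freitas [6]. It gives consistency in probability, using randomly drawn candidate axes, separate data for splitting and for estimation, and a density bounded above and below.

We show that sequential trees need neither forced splits nor randomization nor structural assumptions on $h$, provided that the schedule $k(n)\uparrow\infty$ of sample sizes per split satisfies

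$$\sum_{n=1}^\infty\frac{\log k(n)}{n\,k(n)}=\infty.\tag{1.3}$$

Section 2 defines the two rules, and Section 3 describes the boxes that contain $X$.

Section 4 treats the splitting rule of [9] without its forced splits. This rule keeps the quantile constraint, reuses observations, and estimates by within-box means. Suppose that $X$ has continuous marginals, $Y$ is bounded, and $c_0\log n\le k(n)=o(n)$. Then (1.3) implies (1.1) and (1.2).

Section 5 treats a one-pass rule with no constraint on its splits, whose estimator is a running mean. Here (1.3) implies (1.1) and (1.2) for every distribution with $E|Y|^p<\infty$, $p\ge2$.

Section 6 proves the converse for $d\ge3$. If (1.3) fails, then each rule is inconsistent, even in probability, for some distribution with $X$ uniform on the cube and $Y=\pm1$.

The reason for (1.3) is as follows. Along the boxes that contain $X$, conditional means form martingales, and their quadratic variation is finite. Suppose that $h$ stays unresolved in these boxes, and consider a split based on $K$ observations. If a signal of order $\sqrt{\log K/K}$ is present, the split follows it and uses up quadratic variation of order $\log K/K$. Otherwise sampling noise decides the split. With probability at least of order $K^{-1/2}$, the noise then selects a split that uses up a fixed amount. The expected cost is at least of order $\log K/K$ in both cases, and under (1.3) these costs have an infinite sum.

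The martingale of box means is taken from [9]. The change of measure that bounds the probability of a favorable sample is a standard device, familiar from [12].

## 2. Preliminaries

A *half-space* is a set $\{x:x^{(i)}\le t\}$ or its complement. It is *rational* if $t$ is. The half-spaces form $2d$ chains under inclusion. A *box* is a finite intersection of half-spaces, $\mathbb R^d$ included. We write $B^{(n)}(x)$ for the box of $Q^{(n)}$ containing $x$, and $F$ for the law of $X$.

For a law $P$ on $\mathbb R^d\times\mathbb R$, $Pg$ is the integral of $g$, $y$ is the last coordinate, and $P(A)$ means $P(A\times\mathbb R)$. The letter $c$ denotes constants that depend only on $d$ and may change from line to line.

Given $K$ observations with empirical law $\hat P$, put $\hat\Gamma(A)=\operatorname{Cov}_{\hat P}(y,1_A)$. Splitting by a half-space $A$ with $0<\hat P(A)<1$ lowers the residual sum of squares by

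$$G(A)=\frac{K\,\hat\Gamma(A)^2}{\hat P(A)(1-\hat P(A))}.\tag{2.1}$$

The *greedy split* maximizes this gain among the admissible half-spaces. Ties go to the lowest axis and then to the lowest threshold. The threshold is placed at the largest sample coordinate on the lower side, so both rules below are equivariant under strictly increasing transformations of the axes.

Throughout, $k(0),k(1),\dots$ is a nondecreasing sequence of integers with $k(0)\ge4$ and $k(n)\to\infty$. Both rules start from $Q^{(0)}=\{\mathbb R^d\}$.

**(2.2) The retaining rule.** Fix $q\in(\frac12,\frac34)$. Let $k(n)$ be even and $o(n)$, with $k(n)\ge c_0\log n$ for large $n$. The constant $c_0=c_0(d)$ is chosen in the proof of Lemma 4.2. When the box that receives $X_n$ contains $k(n)$ of $X_1,\dots,X_n$, split it greedily using those observations. A half-space is admissible if $1-q\le\hat P(A)\le q$. Let $\hat h_n(x)$ be the mean of the $Y_i$, $i\le n$, with $X_i\in B^{(n)}(x)$.

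This is the rule (5.1)–(5.4) of [9] with the forced splits (5.3a, b) deleted. Our $k(n)$ is their $8k(n)$, and we do not reset the estimate to zero on thinly populated boxes. After step $n$, every box contains fewer than $k(n)$ observations.

**(2.3) The one-pass rule.** A box created at time $n$ waits for $k(n)$ further observations to fall in it. It is then split greedily using those observations alone. Every half-space with $0<\hat P(A)<1$ is admissible. If there is none, the split is taken to be $\mathbb R^d$ and the box becomes its own only daughter. Let $\hat h_n(x)$ be the mean of the $Y_i$, $i\le n$, with $X_i\in B^{(i-1)}(x)$.

Thus a daughter takes over her parent's running mean and continues to update it. One-pass growth is due to Domingos and Hulten [8]. For nonrandom partitions this estimator is the semirecursive partitioning estimate of [10, Chap. 24].

We use two standard Vapnik–Chervonenkis bounds. Let $\Phi$ consist of the functions $1_C$ and $y1_C$, where $C$ is a box. For $n\ge2$ iid observations from a law $P$ with $|y|\le1$, put

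$$\nu(\phi)=\sum_{i\le n}(\phi(X_i,Y_i)-P\phi),\qquad\|\nu\|=\sup_{\phi\in\Phi}|\nu(\phi)|.$$

Then

$$E\|\nu\|\le c\sqrt n.\tag{2.4}$$

Also, with probability at least $1-n^{-2}$, for all boxes $C$,

$$|\nu(1_C)|+|\nu(y1_C)|\le c\big(\sqrt{nP(C)\log n}+\log n\big).\tag{2.5}$$

For indicators, where the bound on $y$ is irrelevant, see [16, Sect. 2.14] and [3, Sect. 5.1]. The bounds for $y1_C$ follow by integrating those for the sets $C\times(t,\infty)$ over $t\in[-1,1]$.

**2.6. Lemma.** *Let $|\psi|\le1$, $P\psi=0$, $\delta=\sqrt{\log K/(2K)}$ and $P'=(1+\delta\psi)P$. Suppose that an event determined by at most $K$ iid observations has probability $\pi$ under $P'$. Then it has probability at least $\pi^2K^{-1/2}$ under $P$.*

*Proof.* The likelihood ratio has second moment at most $(1+\delta^2)^K\le K^{1/2}$. Apply the Cauchy–Schwarz inequality. ∎

## 3. The Path of a Test Point

This section applies to both rules, and assumes $EY^2<\infty$.

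Let $B_0\supset B_1\supset\cdots$ be the successive boxes containing $X$. The box $B_j$ is created at time $\tau_j\ge j$. It is split at time $\tau_{j+1}$ by a set $A_j$, using $K_j$ observations. Thus $K_j=k(\tau_{j+1})$ under (2.2) and $K_j=k(\tau_j)$ under (2.3).

Those of the $K_j$ observations that arrive after $\tau_j$ are *fresh*, and the others are *inherited*. Under (2.3) all are fresh. Under (2.2) at least $K_j/4$ are fresh and, for $j\ge1$, at least $K_{j-1}/4$ are inherited.

Let $P_j$ be the law of $(X,Y)$ restricted to $B_j\times\mathbb R$ and normalized, and put $m_j=P_jy$. As in [9], let $\mathcal F_n$ be generated by $\mathcal S_n$ and $B^{(n)}(X)$. These $\sigma$-fields increase, and the $\tau_j$ are stopping times. Put $\mathcal G_j=\mathcal F_{\tau_j}\vee\sigma(\tau_{j+1})$. The $\mathcal G_j$ also increase, and $\mathcal G_j$ determines $K_j$ and the inherited observations.

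**3.1. Lemma.** *Each $\tau_j$ is almost surely finite. Given $\mathcal G_j$, the pair $(X,Y)$ and the fresh observations of $B_j$ are iid with law $P_j$.*

*Proof.* Since $(X,Y)$ is independent of the training sample, $F(B^{(n)}(X))>0$ almost surely. Given $\mathcal F_n$, the pair $(X,Y)$ has its original law conditioned on that box, and the later observations are iid and independent of it. Splitting according to its value, the same holds at any finite stopping time.

If $\tau_j$ is finite, the strong law now shows that $\tau_{j+1}$ is finite. Moreover, $\tau_{j+1}$ is determined by $\mathcal F_{\tau_j}$ and the indicators $1_{B_j}(X_i)$, $i>\tau_j$. Given these indicators, the observations falling in $B_j$ are iid with law $P_j$. ∎

Hence $P_jg=E\{g(X,Y)\mid\mathcal G_j\}$ is a martingale for each integrable $g$. It converges almost surely to $P_\infty g$, where $P_\infty$ is a regular conditional law of $(X,Y)$ given $\mathcal G_\infty=\bigvee\mathcal G_j$. Put $m_\infty=P_\infty y$.

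For $\eta>0$, and with $0/0=0$, define

$$V_P(g,A)=\sum_{C\in\{A,A^c\}}\frac{\operatorname{Cov}_P(g,1_C)^2}{P(C)},\qquad U_P(g,\eta,A)=\sum_{C\in\{A,A^c\}}\big(P[(g-Pg-\eta)1_C]\big)_+ .\tag{3.2}$$

The square root of $V_P(g,A)$ is a seminorm in $g$, and $V_P(g,A)\ge4\operatorname{Cov}_P(g,1_A)^2$.

**3.3. Lemma.** *If $g$ is square integrable and $W\ge0$ is integrable, then almost surely*

$$\sum_jE\{V_{P_j}(g,A_j)\mid\mathcal G_j\}<\infty,\qquad\sum_jE\{U_{P_j}(W,\eta,A_j)\mid\mathcal G_j\}<\infty.$$

*Proof.* By Lemma 3.1, the terms of the first sum are $E\{(P_{j+1}g-P_jg)^2\mid\mathcal G_j\}$. Their expectations add to at most $\operatorname{Var}g(X,Y)$.

Put $w_j=P_jW$ and $D_j=w_{j+1}-w_j$. The terms of the second sum are $E\{(D_j-\eta)_+\mid\mathcal G_j\}$. By convexity,

$$e^{-w_{j+1}}-e^{-w_j}+e^{-w_j}D_j\ge e^{-w_j}(1-e^{-\eta})(D_j-\eta)_+ .$$

The expectations of the left sides add to at most 1, and $\sup_jw_j<\infty$ almost surely. ∎

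Call a half-space $H$ *unresolved* if $P_\infty[(y-m_\infty)^21_H]$ and $P_\infty[(y-m_\infty)^21_{H^c}]$ are both positive.

**3.4. Lemma.** *If almost surely no rational half-space is unresolved, then $m_j\to h(X)$ almost surely.*

*Proof.* The $\sigma$-field $\mathcal G_\infty$ is contained in that generated by $X$ and the training sequence. So almost surely $P_\infty[(y-h)1_C]=0$ for all boxes $C$ with rational endpoints, and hence for all Borel sets $C$.

If no rational half-space is unresolved, the measure $C\mapsto P_\infty[(y-m_\infty)^21_C]$ vanishes off a single point. So, therefore, does the signed measure $C\mapsto P_\infty[(y-m_\infty)1_C]$. The latter has total mass zero, and so vanishes identically. Thus $P_\infty(h=m_\infty)=1$, which means that $h(X)=m_\infty$ almost surely. ∎

Put $\kappa_l=k(2^l)$. By Cauchy condensation, (1.3) is equivalent to $\sum_l(\log\kappa_l)/\kappa_l=\infty$.

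**3.5. Lemma.** *For $j\ge0$ and $n\ge2$,*

$$\Pr(\tau_{j+1}>n)\le c\,2^j\,\frac{(j+1)k(n)+\log n}{n}+n^{-2}.\tag{3.6}$$

*If (1.3) holds and $E_j$ are events with $\Pr(E_j)\to1$, then $\sum_j1_{E_j}(\log K_j)/K_j=\infty$ almost surely.*

*Proof.* At most $2^j$ boxes of $Q^{(n)}$ have depth at most $j$. Under either rule, each contains at most $(j+1)k(n)$ of the first $n$ observations. Bounding their probabilities by (2.5) gives (3.6).

Let $\mathcal J=\{j:\kappa_{3j}\le2^j\}$ and $u_j=(\log\kappa_{3j})/\kappa_{3j}$. By monotonicity $\sum u_j=\infty$. The indices outside $\mathcal J$ contribute a finite amount, so $\sum_{\mathcal J}u_j=\infty$. Since $K_j\le k(\tau_{j+1})$, (3.6) with $n=8^j$ shows that $E_j'=E_j\cap\{K_j\le\kappa_{3j}\}$ has probability tending to 1 along $\mathcal J$.

Suppose the sum in the lemma were bounded on an event $\Omega_0$ of positive probability. Then $\sum_{\mathcal J}u_j\Pr(\Omega_0\cap E_j')$ would be finite. This is impossible because $\Pr(\Omega_0\cap E_j')\to\Pr(\Omega_0)$. ∎

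## 4. Consistency Without Forced Splits

**4.1. Theorem.** *Use the retaining rule (2.2) with a schedule satisfying (1.3). If the coordinates of $X$ have continuous distributions and $Y$ is bounded, then (1.1) holds, and (1.2) holds for every $p>0$.*

We may assume $|Y|\le1$. The proof rests on two lemmas. The first shows that the inherited observations are nearly representative of their box, although they helped to choose it. The second gives the cost of one split.

Let $\nu_j(\phi)$ be the sum of $\phi-P_j\phi$ over the fresh observations of $B_j$. Let $\Delta_j$ be the supremum over $\Phi$ of the absolute value of the same sum over the inherited observations. The next lemma does not use (1.3).

**4.2. Lemma.** *For each $\zeta>0$ there is a $J$, depending only on $\zeta$, $d$ and the schedule, such that with probability at least $1-\zeta$, for all $j\ge J$,*

$$K_{j-1}\ge j,\qquad\Delta_j\le c\sqrt{K_{j-1}\log K_{j-1}},\qquad\|\nu_j\|\le c\sqrt{K_j\log K_j}.\tag{4.3}$$

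*Moreover, $\Delta_j/\sqrt{K_j\log K_j}\to0$ in probability.*

*Proof.* We discard four events. Each has probability at most $\zeta/4$ once $J_0$, and then $n_0$, are large enough, and these choices do not depend on the distribution.

First, assume that (2.5) holds for the whole training sample at every time $n\ge J_0/2$. Choose $c_0\ge32$ so large that any box $C$ holding at least $k(n)/4$ of the first $n$ observations then holds between $nF(C)/2$ and $2nF(C)$ of them. For $j\ge J_0/2$, both daughters of $B_j$ then have $P_j$-probability at least $1/16$, and hence at most $\rho=15/16$. For $j\ge J_0$ (taken even) we obtain $1/\tau_j\le F(B_j)\le\rho^{j/2}$. Therefore $K_{j-1}=k(\tau_j)\ge c_0\log\tau_j\ge j$.

Second, assume that (2.5) holds for $\nu_s$ for every $s\ge J_0$. On $\{K_s\ge s\}$ the conditional probability that it fails is at most $16/s^2$.

Third, let $N_{s,j}$ count the $i\le\tau_s$ with $X_i\in B_j$. Let $\beta_t$ indicate that both daughters of $B_t$ have $P_t$-probability at most $\rho$. By Lemma 3.1, $E\{\beta_tN_{s,t+1}\mid\mathcal G_t\}\le\rho N_{s,t}$ for $t\ge s$. By Markov's inequality we may assume that

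$$N_{s,j}\le j^3\rho^{j-s}N_{s,s}\qquad(J_0\le s\le j),$$

at a cost in probability of at most $\sum_{j\ge J_0}j^{-2}$.

Fourth, assume that $\tau_{J_0}\le n_0$. This is permitted by (3.6), since $k(n)=o(n)$.

Now fix $j>J_0$ and write $K=K_{j-1}$. As $j\le K$ and $N_{s,s}\le K$, there is an integer $r\le c\log K$ such that $N_{j-r,j}=0$ if $j-r\ge J_0$. So $s_0=\max(J_0,j-r)$ satisfies $N_{s_0,j}\le n_0$.

For $\phi\in\Phi$ put $\chi=1_{B_j}(\phi-P_j\phi)$. Then $P_s\chi=0$ for $s\le j$. The sum defining $\Delta_j$ therefore differs from $\sum_{s_0\le s<j}\nu_s(\chi)$ by at most $2n_0$. We have both $|\nu_s(\chi)|\le2\|\nu_s\|$ and, because $P_s(B_j)\le\rho^{j-s}$,

$$|\nu_s(\chi)|\le c\big(\sqrt{\rho^{j-s}K\log K}+\log K\big).$$

Consequently, for every integer $R$ with $0\le R\le j$,

$$\Delta_j\le2n_0+c\log^2K+c\rho^{R/2}\sqrt{K\log K}+2\sum_{j-R\le s<j}\|\nu_s\|.$$

Taking $R=0$ and $J>\max(J_0,n_0^2)$ gives (4.3). By (2.4), $E\{\|\nu_s\|/\sqrt{K_s}\}\le c$. The last assertion follows on letting $j\to\infty$, then $R\to\infty$, and then $\zeta\to0$. ∎

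For a half-space $H$ let $\mathcal T_H=\{y,\ y^2,\ 1_H,\ y1_H,\ y^21_H\}$.

**4.4. Lemma.** *Let $M\ge1$ and $\varepsilon=1/(20000M)$. Let $P$ have continuous $x$-marginals, with $|y|\le1$ and $m=Py$. Suppose that $P[(y-m)^21_H]$ and $P[(y-m)^21_{H^c}]$ are at least $1/M$.*

*Consider $K$ observations, of which $n\ge K/4$ are iid with law $P$. The others are fixed and satisfy $|\sum(\phi-P\phi)|\le\varepsilon\sqrt{K\log K}$ for all $\phi\in\Phi$. Let $\hat A$ be the greedy split under the constraint in (2.2). If $K$ exceeds a bound depending only on $M$, $q$ and $d$, then*

$$E\sum_{g\in\mathcal T_H}V_P(g,\hat A)\ge\varepsilon^2\,\frac{\log K}{K}.$$

*Proof.* Put $a=\sqrt{\log K/K}$ and $\Gamma(A)=\operatorname{Cov}_P(y,1_A)$. Some half-space $A^\circ$ with $P(A^\circ)=1/2$ contains $H$ or $H^c$. Call the contained set $H'$, and define

$$\psi=\tfrac14\big((y-m)1_{H'}-P[(y-m)1_{H'}]\big),\qquad f=(y-m)\psi.$$

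Draw the $n$ random observations from $(1+\delta\psi)P$, where $\delta$ is $0$ or $a/\sqrt2$, and put $\theta=\delta n/K$. By (2.4), for large $K$, with probability at least $3/4$ the empirical law of all $K$ observations is within $2\varepsilon a$ of $(1+\theta\psi)P$ on $\Phi$. On this event, for all half-spaces $A$,

$$\begin{aligned}|\hat P(A)-P(A)-\theta\operatorname{Cov}_P(\psi,1_A)|&\le2\varepsilon a,\\|\hat\Gamma(A)-\Gamma(A)-\theta\operatorname{Cov}_P(f,1_A)|&\le6\varepsilon a+2\theta^2\le7\varepsilon a.\end{aligned}\tag{4.5}$$

By (2.1), $|\hat\Gamma(\hat A)|\ge|\hat\Gamma(A)|/2$ for every admissible $A$. Also, $|\Gamma(A)-\Gamma(A')|\le2|P(A)-P(A')|$ for nested $A,A'$. Let

$$s=\sup\{|\Gamma(A)|:1-q\le P(A)\le q\}.$$

*Case 1: $s\ge30\varepsilon a$.* Take $\delta=0$. By continuity of the marginals, some $A$ with $1-q+2\varepsilon a\le P(A)\le q-2\varepsilon a$ has $|\Gamma(A)|\ge25\varepsilon a$. On the event (4.5) this $A$ is admissible. Hence $|\hat\Gamma(\hat A)|\ge9\varepsilon a$ and $|\Gamma(\hat A)|\ge2\varepsilon a$. Thus $V_P(y,\hat A)\ge16\varepsilon^2a^2$ with probability at least $3/4$.

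*Case 2: $s<30\varepsilon a$.* Take $\delta=a/\sqrt2$, so that $\theta\ge a/6$. For large $K$,

$$4\operatorname{Cov}_P(f,1_{A^\circ})=\tfrac12P[(y-m)^21_{H'}]-P[(y-m)1_{H'}]\,\Gamma(A^\circ)\ge\frac1{3M}.$$

On the event (4.5), $A^\circ$ is admissible, so $|\hat\Gamma(\hat A)|\ge\theta/(24M)-19\varepsilon a$.

On the other hand, $P(\hat A)$ lies within $\theta|\operatorname{Cov}_P(\psi,1_{\hat A})|+2\varepsilon a$ of $[1-q,q]$. Hence

$$|\hat\Gamma(\hat A)|\le41\varepsilon a+\theta\big(2|\operatorname{Cov}_P(\psi,1_{\hat A})|+|\operatorname{Cov}_P(f,1_{\hat A})|\big).$$

The quantity in parentheses is therefore at least $1/(24M)-360\varepsilon\ge1/(50M)$.

Both $\psi$ and $f$ are linear combinations of 1 and the members of $\mathcal T_H$, with coefficients bounded by an absolute constant. So $\sum_gV_P(g,\hat A)\ge v$ for some $v=v(M)>0$. By Lemma 2.6, this inequality has probability at least $\frac9{16}K^{-1/2}$ when the observations are drawn from $P$. For large $K$, $\frac9{16}vK^{-1/2}\ge\varepsilon^2a^2$. ∎

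*Proof of Theorem 4.1.* Work on an event of probability one on which two things hold. First, $P_jg\to P_\infty g$ and the conclusion of Lemma 3.3 hold for all $g\in\mathcal T_H$ and all rational $H$. Second, the divergence in Lemma 3.5 holds for $E_j=\{\Delta_j\le\varepsilon\sqrt{K_j\log K_j}\}$ and every rational $\varepsilon>0$. Lemma 4.2 permits this.

Suppose that a rational $H$ is unresolved. For some integer $M$, Lemma 4.4 then applies, conditionally on $\mathcal G_j$, at every large $j$ for which $E_j$ occurs. Summing its conclusion contradicts Lemma 3.3. By Lemma 3.4, $m_j\to h(X)$.

Let $\tau_j\le n<\tau_{j+1}$, and suppose that $t$ fresh observations have entered $B_j$ by time $n$. Let $S_{j,t}$ be the sum of their values of $y-m_j$. Then

$$|\hat h_n(X)-m_j|\le\frac{\Delta_j+|S_{j,t}|}{K_{j-1}/4+t}.$$

For $\lambda>0$, Hoeffding's inequality bounds the probability that $|S_{j,t}|>\lambda(j+t)$ for some $t$ by $\sum_t2e^{-\lambda^2(j+t)/2}$. This is summable in $j$. Together with (4.3), it proves (1.1). Fubini's theorem and bounded convergence give (1.2). ∎

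## 5. Consistency with Unconstrained Splits

**5.1. Theorem.** *Use the one-pass rule (2.3) with a schedule satisfying (1.3). Let $p\ge2$. Then (1.1) and (1.2) hold for every distribution of $(X,Y)$ with $E|Y|^p<\infty$.*

A split may now cut off very few observations, and these may carry very large responses. Lemmas 5.2 and 5.3 control such splits, and Lemma 5.4 replaces Lemma 4.4.

Fix a law $P$. For a sample of size $K\ge4$, let $N(A)$ count the observations in $A$. Call the sample *regular* if

$$KP(A)/b\le N(A)\le bKP(A)\quad\text{for every half-space $A$ with }N(A)\ge1.$$

**5.2. Lemma.** *The constant $b=b(d)\ge1$ can be chosen so that an iid sample from any $P'$ with $P/2\le P'\le2P$ is regular with probability at least $0.99$.*

*Proof.* Fix one of the $2d$ chains. The quantile transformation supplies uniform order statistics $U_{(r)}$, with $U_{(K+1)}=1$, such that $N(A)=r\ge1$ implies $U_{(r)}\le P'(A)\le U_{(r+1)}$. For $b_0\ge2$, binomial tail bounds give

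$$\Pr(KU_{(r)}<r/b_0)\le(e/b_0)^r,\qquad\Pr(KU_{(r+1)}>b_0r)\le e^{-b_0r/8}.$$

Sum over $r$ and over the chains, take $b_0$ large, and put $b=2b_0$. ∎

Let $\mathcal A_K$ be the family of half-spaces with $P(A)\ge1/(bK)$. For $\mathcal D\subset\mathcal A_K$ write

$$\|S\|_{\mathcal D}=\sup_{A\in\mathcal D}\frac{|S(A)|}{\sqrt{KP(A)}}.$$

An empty supremum is zero. By right continuity in the threshold, the suprema below may be taken over countable subfamilies.

**5.3. Lemma.** *Let $(X_i,\xi_i)$, $i\le K$, be any iid pairs, and put $S(A)=\sum_i(\xi_i1_A(X_i)-E\xi_11_A(X_1))$.*

*(i) If $E\xi_1^21_A(X_1)\le\alpha P(A)+\beta/K$ on $\mathcal D$, with $\alpha,\beta\ge0$, then $E\|S\|_{\mathcal D}^2\le c(\alpha\log K+\beta)$.*

*(ii) If $|\xi_1|\le L$ and $X_1$ has the $x$-marginal of $P$, then $E\|S\|_{\mathcal D}^2\le cL^2\sqrt{\log K}$.*

*Proof.* Divide the members of $\mathcal D$ in each chain into at most $c\log K$ groups, according to $2^s\le bKP(A)<2^{s+1}$, $s\ge0$. Let $A^*$ be the union of one group. After symmetrization [16, Lemma 2.3.1], the process on this group is, given the sample, a sequence of partial sums with independent signs. The inequalities of Doob and Khintchine give, for $r=2,4$,

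$$E\sup_{\text{group}}|S(A)|^r\le c\,E\Big(\sum_i\xi_i^21_{A^*}(X_i)\Big)^{r/2}.$$

In (i) the group therefore contributes at most $c(\alpha+\beta2^{-s})$ to $E\|S\|^2_{\mathcal D}$. In (ii) it contributes at most $cL^4$ to $E\|S\|_{\mathcal D}^4$. Sum over the groups, and in (ii) apply the Cauchy–Schwarz inequality. ∎

**5.4. Lemma.** *For each $M\ge1$ there is a rational $\eta=\eta(M,d)>0$ with the following property. Let $L\ge1$ and $W=y^21_{\{|y|>L\}}$. Let $P$ be a law with $m=Py$, let $H$ be a half-space, and let $f=(y-m)\psi$. Assume that*

$$Py^2\le M,\qquad PW\le\eta;\tag{5.5}$$

$$|\psi|\le1_{\{|y|\le M\}},\qquad P\psi=0;\tag{5.6}$$

$$\max\big(|\operatorname{Cov}_P(y,1_H)|,\ |\operatorname{Cov}_P(f,1_H)|\big)\ge1/M.\tag{5.7}$$

*Put $\Lambda(A)=V_P(y,A)+V_P(f,A)+U_P(W,\eta,A)$. Let $\hat A$ be the unconstrained greedy split of $K$ iid observations from $P$. If $K$ exceeds a bound depending only on $M$, $L$ and $d$, then*

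$$E\Lambda(\hat A)\ge\frac{\eta\log K}{4K}.$$

*Proof.* Put $\ell=\log K$ and $\varepsilon=1/(24bM\sqrt{2b})$. We have $|m|\le M$ and $|f|\le2M$. So (5.7) gives $P(H)\ge1/(4M^4)$, and $H\in\mathcal A_K$ for large $K$. Define

$$T(A)=\sum_i(Y_i-m)1_A(X_i),\qquad Z(A)=\frac{T(A)}{\sqrt{KP(A)}},\qquad Z_0=Z(\mathbb R^d).$$

Let $G^*$ be the largest gain, or zero if no split is admissible. With $D(A)=T(A)-N(A)T(\mathbb R^d)/K$, formula (2.1) becomes $G(A)=D(A)^2/N(A)+D(A^c)^2/N(A^c)$. For a regular sample, every admissible half-space lies in $\mathcal A_K$, and

$$\sqrt{G(A)}\le\sqrt b\,(|Z(A)|+|Z(A^c)|)+2|Z_0|\qquad(A\text{ admissible}),\tag{5.8}$$

$$|Z(A)|\le\sqrt b\,(\sqrt{G^*}+|Z_0|)\qquad(A\in\mathcal A_K).\tag{5.9}$$

For (5.9), note that $T(A)=0$ if $N(A)=0$, and $D(A)=0$ if $N(A)=K$. Both inequalities remain true with any other centering constant in place of $m$.

*Case 1: $\Pr(G^*>\varepsilon^2\ell)\ge1/2$.* Let $\mathcal D=\{A\in\mathcal A_K:\Lambda(A)\le\eta\ell/K\}$. For $A\in\mathcal D$, (3.2) and (5.5) give

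$$|EZ(A)|\le\sqrt{\eta\ell},\qquad P(W1_A)\le2\eta P(A)+\eta\ell/K.$$

Apply Lemma 5.3(i) to $Y1_{\{|Y|>L\}}$, and Lemma 5.3(ii) to $Y1_{\{|Y|\le L\}}-m$. This yields

$$E\|T\|_{\mathcal D}^2\le c\eta\ell+c(L+M)^2\sqrt\ell.$$

Also $EZ_0^2\le M$. Choose $\eta$ small in terms of $\varepsilon$ and $d$. For large $K$, the probability that $8b\|T\|_{\mathcal D}^2+8Z_0^2>\varepsilon^2\ell$ is then at most $0.1$.

If the sample is regular and $\Lambda(\hat A)\le\eta\ell/K$, then (5.8) gives $G^*\le8b\|T\|_{\mathcal D}^2+8Z_0^2$. Hence $\Lambda(\hat A)>\eta\ell/K$ with probability at least $0.5-0.1-0.01>1/4$, as required.

*Case 2: $\Pr(G^*\le\varepsilon^2\ell)>1/2$.* By (5.9), for large $K$,

$$\Pr\big(\|T\|_{\mathcal A_K}\le2\varepsilon\sqrt{b\ell}\big)\ge0.48.\tag{5.10}$$

Now $T(H)$ has mean $K\operatorname{Cov}_P(y,1_H)$ and variance at most $KM$. Thus (5.10) forces $|\operatorname{Cov}_P(y,1_H)|<1/M$ for large $K$. By (5.7), $|\operatorname{Cov}_P(f,1_H)|\ge1/M$.

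Take $\delta$ and $P'$ from Lemma 2.6. Couple the sample with a sample $(X_i',Y_i')$ from $P'$, independently over $i$, using the common part $(1-\delta\psi_-)P$ of the two laws. The $i$th observations then agree outside an event $\Xi_i$. On $\Xi_i$ they have the subprobability laws $\delta\psi_-P$ and $\delta\psi_+P$.

Define $T',Z',Z_0'$ from the primed sample, centering at $P'y=m+\delta Pf$ and keeping the denominator $\sqrt{KP(A)}$. Then

$$T'(A)-T(A)=\sum_i1_{\Xi_i}(Y_i'-m)1_A(X_i')-\sum_i1_{\Xi_i}(Y_i-m)1_A(X_i)-\sum_i\delta(Pf)1_A(X_i').$$

By (5.6), Lemma 5.3(i) applies to each of the three sums with $\alpha=4M^2\delta$ and $\beta=0$. The mean of the right side is

$$K\delta\operatorname{Cov}_P(f,1_A)-K\delta^2(Pf)P(\psi1_A).$$

The last term, divided by $\sqrt{KP(A)}$, is at most $2M\sqrt K\delta^2$ in absolute value. Both $\delta\ell$ and $\sqrt K\delta^2$ tend to zero.

Combine these facts with (5.10) and Lemma 5.2. For large $K$, with probability at least $0.4$, the primed sample is regular, $|Z_0'|\le\varepsilon\sqrt\ell$, and

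$$\Big|Z'(A)-\sqrt{\ell/2}\;\frac{\operatorname{Cov}_P(f,1_A)}{\sqrt{P(A)}}\Big|\le3\varepsilon\sqrt{b\ell}\qquad(A\in\mathcal A_K).$$

Let $G'$ and $\hat A'$ be the largest gain and the greedy split of the primed sample. On this event, (5.9) at $H$ and then (5.8) at $\hat A'$ give

$$0<\frac1{M\sqrt{2b}}-4\varepsilon\le\sqrt{G'/\ell}\le\sqrt{2bV_P(f,\hat A')}+8b\varepsilon.$$

By the choice of $\varepsilon$, $V_P(f,\hat A')\ge(4bM)^{-2}$. Lemma 2.6 now gives $E\Lambda(\hat A)\ge0.16\,(4bM)^{-2}K^{-1/2}$, which suffices for large $K$. ∎

*Proof of Theorem 5.1.* Consider the functions $y^i1_H1_{\{|y|\le L\}}$, where $i\in\{0,1,2\}$, $H$ is a rational half-space or $\mathbb R^d$, and $L\in\mathbb N\cup\{\infty\}$. Work on an event of probability one on which $P_jg\to P_\infty g$ for all of them. Require also that the sums in Lemma 3.3 converge for the square integrable ones, and for all $W=y^21_{\{|y|>L\}}$ and rational $\eta$.

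Suppose that a rational $H$ is unresolved. For $j\le\infty$ put $u_j=(y-m_j)(1_H-P_j(H))$. Then $P_\infty u_\infty^2>0$. We can therefore choose an integer $M_0$ such that $C=\{|y|\le M_0\}$ has $P_\infty(C)>0$ and

$$|P_\infty u_\infty|+\operatorname{Var}_{P_\infty}(u_\infty\mid C)>0.$$

For large $j$ define

$$\psi_j=\lambda1_C\,(u_j-P_j(u_j\mid C)),\qquad f_j=(y-m_j)\psi_j,$$

where $1/\lambda=2(M_0+\sup_j|m_j|)$. Then

$$\operatorname{Cov}_{P_j}(y,1_H)=P_ju_j,\qquad\operatorname{Cov}_{P_j}(f_j,1_H)=\lambda P_j(C)\operatorname{Var}_{P_j}(u_j\mid C).$$

Both quantities converge, and at least one limit is nonzero. So for some $M$, conditions (5.6), (5.7) and $P_jy^2\le M$ hold for all large $j$. Take $\eta$ from Lemma 5.4, and then an integer $L$ with $P_\infty W<\eta$. The lemma now applies to $P_j$ for all large $j$.

Each $f_j$ is a linear combination of the six functions $y^i1_C$ and $y^i1_C1_H$, with coefficients bounded in $j$. Lemmas 3.3 and 5.4 thus give $\sum_j(\log K_j)/K_j<\infty$. By Lemma 3.5 this has probability zero. Lemma 3.4 yields $m_j\to h(X)$ almost surely.

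It remains to treat the running mean, for which we use a martingale argument of the kind found in [1]. Let $\sigma_0=0$, and let $\sigma_t$ be the $t$th index $i$ with $X_i\in B^{(i-1)}(X)$. These are stopping times. Given $\mathcal F_{\sigma_{t-1}}$, the responses $Y_{\sigma_t}$ and $Y$ have the same law, by the proof of Lemma 3.1. Its mean is $m_{j(t)}$, where $j(t)\to\infty$ is the depth of the box of $X$ at time $\sigma_{t-1}$.

Thus $e_t=Y_{\sigma_t}-m_{j(t)}$ are martingale differences with $\|e_t\|_p\le2\|Y\|_p$. By the inequalities of Burkholder and Minkowski, $R_t=\sum_{s\le t}e_s/s$ is bounded in $L^p$. Kronecker's lemma gives $t^{-1}\sum_{s\le t}e_s\to0$ almost surely, and (1.1) follows.

Summation by parts gives

$$\sup_n|\hat h_n(X)|\le2\sup_t|R_t|+\sup_j|m_j|.$$

The right side lies in $L^p$ by Doob's inequality. Fubini's theorem and dominated convergence give (1.2). ∎

## 6. The Series Condition Is Necessary

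**6.1. Theorem.** *Let $d\ge3$, and use either rule (2.2) or rule (2.3) with a schedule for which (1.3) fails. There is a distribution with $X$ uniform on $[0,1]^d$ and $Y\in\{-1,1\}$ such that*

$$\liminf_nE|\tilde h_n(X)-h(X)|>0$$

*for every sequence of estimators $\tilde h_n$ that are based on the first $n$ observations and are constant on the boxes of $Q^{(n)}$. In particular, (1.1) and (1.2) both fail.*

We put a weak signal on the first axis at every scale, just strong enough to win against sampling noise. It keeps the tree from finding an interaction between the next two axes. Throughout, boxes are intersected with the unit cube.

Put $\gamma=(2q-1)/8$, taking $q=2/3$ for the one-pass rule. The numbers $\epsilon_l=(\log\kappa_{\lfloor l/5\rfloor})/\kappa_{\lfloor l/5\rfloor}$, $l\ge0$, are summable. Choose $a_l>0$ with

$$\sum_la_l^2\le\gamma/10,\qquad a_l^2/\epsilon_l\to\infty.$$

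Treating large and bounded $l$ separately, we see that

$$\omega(K)=\min\Big\{\frac{Ka_l^2}{\log K}:\kappa_{\lfloor l/5\rfloor}\le K\Big\}\to\infty\quad\text{as }K\to\infty.\tag{6.2}$$

Let $r_l$ equal $1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-l}$. Let $g$ be the limit of the martingale $\sum_la_lr_l$, stopped when its absolute value first exceeds 1. Then $|g|\le2$. By Kolmogorov's inequality, the set $S\subset[0,1]$ on which the martingale never stops has measure at least $1-\gamma/10$.

For a Borel function $w:[0,1]\to\{-1,0,1\}$, to be chosen later, let $Y=\pm1$ have regression function

$$h(x)=\tfrac14\big(g(x^{(1)})+w(x^{(2)})w(x^{(3)})\big).$$

Call a box *clean* if $w$ integrates to zero over its second side and over its third side. Within a clean box, $Y$ is independent of each single coordinate $X^{(i)}$, $i\ge2$, and its regression on $X^{(1)}$ is $g/4$.

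**6.3. Lemma.** *There is a $J$, not depending on $w$, such that with probability at least $0.8$ every clean $B_j$ with $j\ge J$ is split on the first axis.*

*Proof.* Call $B_j$ *ordinary* if $P_j(x^{(1)}\notin S)<\gamma$ and all its sides have length at least $\tau_j^{-4}$. By the martingale maximal inequality, the first condition holds for all $j$ with probability at least $0.9$. On any axis, the probability that two of $0$, $1$ and the first $n$ sample coordinates lie within $n^{-4}$ of each other is at most $cn^{-2}$. So for large $J$, with probability at least $0.85$, all $B_j$ with $j\ge J$ are ordinary.

Let $B_j$ be clean and ordinary, with first side $I$. The central subinterval of $I$ of length $4\gamma|I|$ contains a dyadic interval $D$ of length $2^{-l}\ge\gamma|I|$. This interval meets $S$, so $\int_Dgr_l=a_l|D|$.

Write $\Gamma(t)=\operatorname{Cov}_{P_j}(y,1_{\{x^{(1)}\le t\}})$. Let $t_0,t_1,t_2$ be the left end, midpoint and right end of $D$. Then

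$$2\Gamma(t_1)-\Gamma(t_0)-\Gamma(t_2)=\frac{a_l|D|}{4|I|}\ge\frac{\gamma a_l}4.$$

For large $j$ we have $2^l\le\tau_j^5$, and hence $K_j\ge\kappa_{\lfloor l/5\rfloor}$. So one of the three points, say $t$, satisfies

$$\Gamma(t)^2\ge(\gamma/16)^2\,\omega(K_j)\,\frac{\log K_j}{K_j}.\tag{6.4}$$

Since $K_j\ge k(j)$, (6.2) makes $\omega(K_j)$ as large as we please for all $j\ge J$.

*The retaining rule.* Apply Lemma 4.2 with $\zeta=0.05$. On the event (4.3), all empirical probabilities and covariances of half-spaces in $B_j$ are within $c\sqrt{\log K_j/K_j}$ of their true values. For large $J$ the split at $t$ is then admissible. The true covariances on the other axes are zero, so by (2.1) and (6.4) it beats every admissible split on those axes.

*The one-pass rule.* Condition on $\mathcal G_j$ and write $K=K_j$. Along any axis but the first, the ordered responses are iid. Each gain on that axis is the square of a centered linear combination of them with a coefficient vector of unit length. By Hoeffding's inequality, all these gains are at most $8\log K$, except with probability at most $2dK^{-3}$.

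Apply the same inequality to the three averages that make up $\hat\Gamma(t)$. It gives $|\hat\Gamma(t)|\ge|\Gamma(t)|/2$, except with probability at most $6\exp(-K\Gamma(t)^2/72)$. The gain at $t$ is then at least $K\Gamma(t)^2$. By (6.4), for large $J$, a clean ordinary box is split off the first axis with conditional probability at most $cK_j^{-3}$.

To sum these probabilities, put $L_j=-\log_2F(B_j)$ and $\kappa_j^*=\kappa_{\lfloor L_j/(4d)\rfloor}$. Thresholds are sample coordinates, so the smaller daughter of $B_j$ has $P_j$-probability below $z$ with conditional probability at most $2dK_jz$. Hence $X$ enters that daughter, making $L_{j+1}\ge L_j+1$, with conditional probability at least $1/(4dK_j)$. It follows that

$$E\sum_j\frac1{K_j\kappa_j^*}\le4d\,E\sum_j\frac{1_{\{L_{j+1}\ge L_j+1\}}}{\kappa_j^*}\le16d^2\sum_l\frac1{\kappa_l}<\infty.$$

An ordinary box has $K_j\ge\kappa_j^*$. The probability that some clean ordinary $B_j$, $j\ge J$, is split off the first axis is therefore at most $c\,k(J)^{-1}\sum_l1/\kappa_l$. For large $J$ this is below $0.05$. ∎

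*Proof of Theorem 6.1.* Take $J$ from Lemma 6.3. Choose $N$ so that, when $w=0$, the second and third sides of $B_J$ are longer than $2/N$ with probability at least $0.95$. For $0<z<1/(2N)$ put

$$w_z=\sum_{i=1}^{N-1}\big(1_{(i/N-z,\;i/N]}-1_{(i/N,\;i/N+z]}\big).$$

Almost surely no threshold is rational. So when $w=0$, the probability that an endpoint of $B_J$ lies within $z$ of some $i/N$, $0<i<N$, tends to zero with $z$.

The law of one observation under $w_z$ converges in total variation to its law under $w=0$. Because $\tau_J$ is finite, the same is true of the law of $B_J$. We may thus fix $w=w_z$ so that, with probability at least $0.9$, $B_J$ is clean and

$$\pi=P_J|w(x^{(2)})w(x^{(3)})|>0.$$

A split on the first axis preserves cleanness. By Lemma 6.3, there is an event $\Omega_0$ of probability at least $0.7$ on which $B_J$ has these two properties and all later $B_j$ have the same second and third sides as $B_J$.

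In a clean box, $w(X^{(2)})w(X^{(3)})$ is symmetric and independent of $X^{(1)}$. Also, $\tilde h_n(X)$ is $\mathcal F_n$-measurable. Hence on $\Omega_0$, for $n\ge\tau_J$,

$$E\{|\tilde h_n(X)-h(X)|\mid\mathcal F_n\}\ge\pi/4.$$

Fatou's lemma gives the first assertion. Since $|\hat h_n|\le1$, either (1.1) or (1.2) would imply $E|\hat h_n(X)-h(X)|\to0$. ∎

Theorems 4.1 and 6.1 thus decide, for $d\ge3$, continuous marginals and bounded responses, when the forced splits of [9] may be deleted. They may be deleted when $k(n)$ is a large multiple of $\log n$, the schedule with which Section 5 of that paper begins. They may not be deleted for the schedules in its condition (3.10), which grow at least like a power of $n$.

We have not proved necessity for $d\le2$. Nor have we treated the retaining rule with an unbounded response or without its quantile constraint. All the arguments rely on nesting, and so say nothing about trees that are regrown for each $n$.
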